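# GATING ON THE ESTIMATED BEHAVIORAL POLICY: AN EXPONENTIAL GAIN IN TABULAR EPISODIC OFFLINE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gated regularization scales the penalty for leaving the behavioral policy by that policy's entropy deficit, in the hope that entropy reflects data coverage. We analyze this proposal in tabular episodic MDPs with horizon $H$ and a known behavioral policy. Its success depends on whether the gate is computed from the true policy or from the logged action frequencies.

With the true policy, the empirical fixed point of every gate and every regularizer can fail at sample sizes up to $|\mathcal A|^H/4$, even when an optimal policy is well covered. So can ungated KL regularization. With the logged frequencies, the entropy gate needs only polynomially many episodes on the same class, provided there are at least logarithmically many actions. When the behavioral policy is uniform or deterministic at each state, our bound is within a factor $H$ of the minimax sample complexity, up to logarithms. A quadratic gate with a greedy actor is minimax optimal up to one logarithm. This holds for every behavioral policy that, at each state, is deterministic or gives each action at most inverse-logarithmic probability. Neither learner uses a confidence bonus or sample splitting, and states with deterministic behavior do not enter the bounds.

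## 1 INTRODUCTION

Offline Reinforcement Learning (ORL) seeks a good policy from data logged by a behavioral policy. Its main danger is that the learner moves toward poorly covered states whose values were overestimated by chance. The theoretical remedy is pessimism, which subtracts a confidence bonus from every estimate. Practice often prefers a simpler remedy, a penalty for deviating from the behavioral policy.

Anonymous (2027) proposes to multiply this penalty by a *gate*, equal to one minus the normalized entropy of the behavioral policy. That paper orders the resulting value functions and proves convergence of Q-learning under full coverage. It does not show that the gate protects against missing data. It also observes that the gate opens at a state where each action was tried once, and asks whether an estimate of the behavioral policy might be safer than the policy itself. This leads to our question:

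> *Can a gate, computed from action probabilities alone, do the work of pessimism?*

The true policy carries no information about how often a state was visited, but its estimate does. After $N$ visits to a state with uniform behavior, the empirical entropy falls short of its maximum by about $|\mathcal A|/2N$. A gate computed from the estimate therefore closes as the data thin out. We prove that this effect is reliable and has the right size.

**Related Literature.** Three lines of work are closest to ours.

*Pessimism.* Rashidinejad et al. (2021) and Yin & Wang (2021) analyze pessimism when only an optimal policy is covered. In our normalization, Li et al. (2024) obtain the minimax complexity $\tilde O(|\mathcal S|C^\star/\varepsilon^2)$ for all accuracies, where $C^\star$ is the single-policy concentrability. They use Bernstein bonuses and subsample the episodes to restore independence. Unlike us, they do not need to know the behavioral policy.

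*Regularization.* Penalties can replace bonuses in contextual bandits (Huang et al., 2025), and in MDPs when applied to occupancy measures (Zhan et al., 2022). Y. Liu et al. (2020) show by example that constraints on action probabilities overlook rare states. Our lower bound builds on that observation. Recent guarantees for KL regularization concern the regularized objective (Hao et al., 2026; A. Liu, 2026; Zhang et al., 2026), whereas we bound the unregularized loss. Laroche et al. (2019), Nadjahi et al. (2019) and Sharma et al. (2024) use counts to decide where to leave a baseline. Like Sharma et al., we cut episodes into segments between well-covered states.

*Estimation noise as a signal.* The bias of empirical entropy goes back to Miller (1955). Ash et al. (2022) and Lobel et al. (2023) measure coverage by fitting artificial random labels, and Brantley et al. (2020) use disagreement between cloned policies. Here the logged actions serve as the random labels. Estimating known action probabilities is also known to reduce the variance of importance sampling (Hirano et al., 2003; Hanna et al., 2019).

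**Contribution.** All results concern tabular episodic MDPs with a known behavioral policy.

- Every statewise backup based on the true behavioral policy can fail at exponentially large sample sizes. So can KL regularization toward the estimate at any constant temperature (Theorem 2.1).
- The entropy gate at the estimate competes with all policies simultaneously, if each state has either one supported action or at least logarithmically many (Theorem 3.1). Gating is thus exponentially better than the best constant temperature (Corollary 3.1).
- A quadratic gate needs $\tilde O(|\mathcal S_+|C^\star/\varepsilon^2)$ episodes, where $\mathcal S_+$ is the set of states with random behavior, if action probabilities there are at most inverse-logarithmic (Theorem 3.2). This is minimax optimal up to a logarithm (Proposition 4.1). Relative to Li et al. (2024), it removes the bonus and the subsampling and replaces $\mathcal S$ by $\mathcal S_+$.

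**Notation.** We write $\mathrm{KL}$, $\mathrm{TV}$ and $\mathrm{Ent}$ for relative entropy, total variation distance and entropy. The vector $Q(s,\cdot)$ is denoted by $Q_s$, and $x=(s,a)$ is a state-action pair. The letter $c$ denotes universal constants.

**Structure.** Section 2 defines the fixed points and states the exponential lower bound. Section 3 gives the guarantees, Section 4 examines their sharpness, and Section 5 discusses limitations. Appendix A lists standard tools and Appendix B contains the proofs.

## 2 PROBLEM SETUP AND FIXED POINTS

The finite state space $\mathcal S$ is divided into layers $\mathcal S_1,\dots,\mathcal S_H$. A single terminal state $\bot$ forms layer $H+1$. An episode starts at $s_1\sim P_0$ and evolves by $(r_h,s_{h+1})\sim P(\cdot|s_h,a_h)$. Rewards are nonnegative, take finitely many values, and sum to at most one along every chain of possible transitions. A policy $\pi$ has values $V^\pi,Q^\pi$, expected return $J(\pi)$, and visitation probabilities $d^\pi(s),d^\pi(s,a)$.

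The data are $n$ independent episodes of a known Markov behavioral policy $\mu$. Let $k_s$ be the support size of $\mu_s$, let $\underline\mu_s$ be its smallest positive probability, and put $\mathcal S_+=\{s:k_s\ge2\}$. For a deterministic optimal policy $\pi^\star$, let
$$C^\star=\max_{s,a}\,d^{\pi^\star}(s,a)/d^\mu(s,a).$$
We delete all states and actions that $\mu$ never reaches, and consider only policies of the restricted MDP. Nothing is lost when $C^\star<\infty$.

Visit counts are $N(s)$ and $N(s,a)$, with expectations $m(s)$ and $m(s,a)$. The estimated behavioral policy at a visited state is $\hat\mu_s(a)=N(s,a)/N(s)$. For $\delta\in(0,1]$ we set
$$L=2\log(10nH/\delta).$$

### 2.1 Regularized Bellman Recursion

All learners compute a fixed point in the empirical model by backward recursion. They set $\hat V(\bot)=0$ and, for $s\in\mathcal S_h$,
$$\hat Q(s,a)=\frac1{N(s,a)}\sum_{i:\,(s_h^i,a_h^i)=(s,a)}\big(r_h^i+\hat V(s_{h+1}^i)\big).\tag{1}$$
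Unseen pairs have $\hat Q=0$. At unvisited states, $\hat V=0$ and the learned policy $\hat\pi$ follows $\mu$.

**Definition 2.1 (Gibbs Learner).** *Given temperatures $\tau_s\ge0$, set at each visited state*
$$\hat V(s)=\max_p\big\{\langle p,\hat Q_s\rangle-\tau_s\mathrm{KL}(p\|\hat\mu_s)\big\},\qquad \hat\pi_s(a)\propto\mu_s(a)\,e^{\hat Q(s,a)/\tau_s}.\tag{2}$$
*The case $\tau_s=0$ is understood as a limit.*

The backup regularizes toward the estimate, while the deployed policy tilts the true behavioral policy.

### 2.2 Gates at the Estimated Policy

**Definition 2.2 (Estimated Gates).** *At a visited state, the entropy gate and the quadratic gate are*
$$\Phi^{\rm ent}_s=\frac{\mathrm{KL}(\hat\mu_s\|\mu_s)}{k_s\,\underline\mu_s},\qquad \Phi^{\rm quad}_s=\|\hat\mu_s-\mu_s\|_2^2 .$$

If $\mu_s$ is uniform on $\mathcal A$, then $\Phi^{\rm ent}_s=\log|\mathcal A|-\mathrm{Ent}(\hat\mu_s)$. Up to the constant factor $\log|\mathcal A|$, this is the gate of Anonymous (2027, Equation (4)) evaluated at $\hat\mu_s$. If $\mu_s$ is deterministic, only one action is available and the gate is irrelevant.

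Both gates are proportional to the inverse visit count, with a failure probability that is exponentially small when the behavior is spread over many actions.

**Proposition 2.1.** *Let $\hat q$ be the empirical distribution of $N\ge1$ independent draws from $q$.*

*(i) Suppose $q$ has support size $k$ and smallest positive probability $\underline q$. With probability at least $1-6\sqrt N e^{-k/50}$,*
$$\frac1{1000\max\{1,N\underline q\}}\le\frac{\mathrm{KL}(\hat q\|q)}{k\underline q}\le\frac4{N\underline q}.$$

*(ii) Always $\mathbb E\|\hat q-q\|_2^2\le1/N$. If $\max_aq_a\le1/k$, then $\|\hat q-q\|_2^2\ge1/(4000N)$ with probability at least $1-3\sqrt Ne^{-k/200}$.*

### 2.3 Bounds on Fixed Points without an Estimated Gate

**Definition 2.3 (True-Policy Rule).** *A true-policy rule computes $\hat V(s)$ and $\hat\pi_s$ at each visited state as functions of $(\hat Q_s,\mu_s)$, with $\hat V(s)=0$ when $\hat Q_s=0$. The functions may depend on $n$, $H$ and the layer.*

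This includes the gated operator of Anonymous (2027), for every gate, every nonnegative regularization function and every weight.

**Theorem 2.1 (Exponential Lower Bound).** *Let $k=|\mathcal A|\ge2$ and $40kH^2\le n<k^H/4$. Consider any true-policy rule, or the Gibbs learner at any constant temperature $\beta>0$. There is an MDP with at most three states per layer, a behavioral policy that is uniform or deterministic at each state, and $C^\star\le2kH$, on which*
$$\mathbb P\big[J(\pi^\star)-J(\hat\pi)\ge1/12\big]\ge1/40 .$$

## 3 GATED LEARNING FROM THE ESTIMATED POLICY

For a policy $\pi$, and for a deterministic $\pi$ in the second expression, define
$$\mathsf K(\pi)=\sum_{s\in\mathcal S_+}\frac{d^\pi(s)}{d^\mu(s)}\,\frac{\mathrm{KL}(\pi_s\|\mu_s)}{\underline\mu_s},\qquad \mathsf C(\pi)=\sum_{s\in\mathcal S_+}\frac{d^\pi(s)}{d^\mu(s,\pi(s))}.$$
Both involve only states that $\pi$ visits, and $\mathsf C(\pi^\star)\le|\mathcal S_+|C^\star$.

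**Theorem 3.1 (Entropy Gate).** *Suppose $k_s\ge50L$ for all $s\in\mathcal S_+$. Run the Gibbs learner with $\tau_s=\beta\Phi_s^{\rm ent}$ for any $\beta>0$. With probability at least $1-\delta$, simultaneously for all policies $\pi$,*
$$J(\pi)-J(\hat\pi)\le\frac{cHL}{\beta}+\frac{16\beta\,\mathsf K(\pi)}{n}.$$

Since $\mathsf K(\mu)=0$, the learned policy is at most $cHL/\beta$ worse than the behavioral policy, however large the state space is. Choosing $\beta$ requires only the target accuracy.

**Corollary 3.1.** *Suppose $\mu$ is uniform on $\mathcal A$ or deterministic at each state, and $|\mathcal A|\ge50L$. With $\beta$ a suitable constant multiple of $HL/\varepsilon$, the learner of Theorem 3.1 is $\varepsilon$-optimal with probability at least $1-\delta$ whenever*
$$n\ge\frac{c\,H\,|\mathcal S_+|\,C^\star L\log|\mathcal A|}{\varepsilon^2}.$$

This follows because $\mathsf K(\pi^\star)=\mathsf C(\pi^\star)\log|\mathcal A|$ for such behavior.

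For the separation, take the class of Theorem 2.1 with $|\mathcal A|=H$, fix $\varepsilon$ and $\delta$, and let $H$ be large. The estimated gate succeeds on the whole class with $\tilde O(H^4)$ episodes. Every true-policy gate and every constant temperature fails on some member, at each sample size from $40H^3$ up to $H^H/4$.

**Greedy Actor.** The remaining factor $H$ disappears if we maximize over single actions and use the $\chi^2$ divergence. The $\chi^2$ divergence of the point mass at $a$ from $\mu_s$ is $1/\mu_s(a)-1$.

**Definition 3.1 (Greedy Gated Learner).** *At each visited state set*
$$b(s,a)=\beta\,\Phi_s^{\rm quad}\Big(\frac1{\mu_s(a)}-1\Big),\qquad \hat V(s)=\max\Big\{-1,\ \max_a\big[\hat Q(s,a)-b(s,a)\big]\Big\}.$$
*The learned policy takes a maximizing action if $\hat V(s)>-1$, and follows $\mu$ otherwise.*

**Theorem 3.2 (Minimax Rate).** *Let $\delta=1/(nH)$ in the definition of $L$. Suppose $\max_a\mu_s(a)\le1/(200L)$ for all $s\in\mathcal S_+$. For every $\beta>0$ and every deterministic $\pi$, the greedy gated learner satisfies*
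$$\mathbb E\big[J(\pi)-J(\hat\pi)\big]\le c\left(\frac L\beta+\frac{\beta\,(1+\mathsf C(\pi))}{n}\right).$$
*In particular, with $\beta$ a suitable constant multiple of $L/\varepsilon$, the expected suboptimality is at most $\varepsilon$ whenever $n\ge cL(1+|\mathcal S_+|C^\star)/\varepsilon^2$.*

Positive action probabilities may be arbitrarily small here. The horizon appears explicitly only inside $L$.

**Other Behavioral Policies.** The assumptions on $\mu$ can always be enforced by randomization. Replace each action at a state of $\mathcal S_+$ by $\lceil200L\rceil$ identical copies, and assign each logged action to a uniformly random copy. Both theorems then apply, with $\mathsf K$ and $\mathsf C$ multiplied by $\lceil200L\rceil$. This variant amounts to counting by coin flips, as in Lobel et al. (2023).

**Proof Idea.** Proposition 2.1 does not reduce these theorems to the usual analysis of pessimism. Imitation carries no penalty, so the learner may cross regions where each state was seen once and no individual value is accurate. Moreover, the values in a layer depend on the visit counts, which depend on all earlier transitions.

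We handle both problems by revealing the data backward in time. Given the later layers, the values are fixed and the predecessors of different episodes are independent. Imitation also conserves the total $N(s)\hat V(s)$ carried by the episodes. Together these facts give martingales whose fluctuations depend on the count of the pair being evaluated, regardless of how sparse the data behind it are.

## 4 SHARPNESS

The rate of Theorem 3.2 cannot be improved beyond the logarithm, even for uniform behavior.

**Proposition 4.1.** *Let $|\mathcal A|=k\ge2$, $M\ge1$ and $C=k^H$. For every learner there is an MDP with uniform or deterministic behavior at each state, $|\mathcal S_+|=M+H-1$, $C^\star\le C$ and $\mathsf C(\pi^\star)\le2MC$, such that*
$$\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\ge\tfrac1{24}\min\big\{1,\sqrt{MC/n}\big\}.$$

Some condition on the number of actions is needed in Theorem 3.1. The obstruction is the balanced state pointed out by Anonymous (2027).

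**Proposition 4.2.** *Fix $|\mathcal A|=k\ge2$ and let $\beta=o(n)$. There are MDPs with $H=2$ and uniform or deterministic behavior, one for each $n$, on which the learner of Theorem 3.1 satisfies $J(\mu)-J(\hat\pi)\to(1-1/k)e^{-k}/8$ in probability.*

## 5 LIMITATIONS & CONCLUSION

**Limitations.** The proofs use layered, tabular dynamics and independent episodes. They do not cover the single discounted trajectory of Anonymous (2027), or function approximation. All statements concern empirical fixed points rather than finitely many Q-learning updates. The deployed policies use the true behavioral policy. We have not closed the factor $H$ between Corollary 3.1 and the minimax rate, and Theorem 3.2 is stated in expectation. The constants are far from optimized.

**Conclusion.** In this setting a gate can replace pessimism, provided it is computed from the estimated behavioral policy. The entropy of the true policy does not measure coverage. Spreading the behavior over many actions is what makes the estimation error a dependable measure of it.

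**Outlook.** Counts are available in a table, so the mechanism would be most useful with function approximation. It remains open when the overfitting of a cloned policy tracks the error of a critic that shares its representation.

## A AUXILIARY RESULTS

We use the inequalities of Hoeffding and McDiarmid, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the bound $e^y\le1+y+y^2$ for $|y|\le1$, and the following standard facts.

**Lemma A.1 (Chernoff and Bernstein).** *If $N$ is binomial with mean $m$, then $\mathbb P[|N/m-1|>t]\le2e^{-mt^2/3}$ for $t\le1$, and $\mathbb P[N\ge j]\le(em/j)^j$ for integers $j\ge1$. A sum of independent $[0,1]$ variables with total mean at most $m$ is within $\sqrt{2Lm}+2L/3$ of its mean, except with probability $2e^{-L}$.*

**Lemma A.2 (Poisson Variables).** *Let $X$ be Poisson with mean $\nu$. Then $\mathbb P[X=j]\le(2\pi j)^{-1/2}$ for $j\ge1$. The variable $Y=X\log(X/\nu)-X+\nu$ satisfies $Y\ge(\sqrt X-\sqrt\nu)^2$ and $\mathbb P[Y\ge t]\le2e^{-t}$. Any event for the counts of $N$ multinomial draws has probability at most $e\sqrt N$ times its probability for independent Poisson counts with the same means.*

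**Lemma A.3 (Gibbs Formula).** *For $\tau>0$, put*
$$G_q(Q)=\max_p\big\{\langle p-q,Q\rangle-\tau\mathrm{KL}(p\|q)\big\}.$$
*The maximizer is proportional to $qe^{Q/\tau}$. With $\varphi(y)=e^y-1-y\ge0$,*
$$G_q(Q)=\tau\log\langle q,e^{Q/\tau}\rangle-\langle q,Q\rangle=\min_{\zeta\in\mathbb R}\ \tau\sum_aq_a\,\varphi\big((Q_a-\zeta)/\tau\big).$$
*If $Q$ takes values in $[0,1]$, then $0\le G_q(Q)\le1/(8\tau)$.*

## B PROOFS

### B.1 Proofs of Section 2

**Proof of Proposition 2.1.** Let $\nu_a=Nq_a$ and write $X_a$ for the counts. By Lemma A.2 we may treat them as independent Poisson variables, at the cost of a factor $e\sqrt N$ in failure probabilities. Call $a$ *displaced* if
$$(\sqrt{X_a}-\sqrt{\nu_a})^2\ge\min\{\nu_a,1\}/100 .$$

Each $a$ is displaced with probability at least $1/5$. If $\nu_a\le1/2$, the event $X_a=0$ suffices. Otherwise, at most $0.4\sqrt{\nu_a}+1$ integers $j$ satisfy $|\sqrt j-\sqrt{\nu_a}|<0.1$. Each has $\sqrt j\ge\max\{1,\sqrt{\nu_a}/1.1\}$, so their total probability is at most $1.44/\sqrt{2\pi}<4/5$.

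(i) For multinomial counts, $N\,\mathrm{KL}(\hat q\|q)=\sum_aY_a$, with $Y_a$ as in Lemma A.2. By Hoeffding's inequality, at least $k/10$ Poisson coordinates are displaced, except with probability $e^{-k/50}$. Then $\sum_aY_a\ge k\min\{N\underline q,1\}/1000$, which is the lower bound. The tail bound on $Y_a$ gives $\mathbb Ee^{Y_a/2}\le3$. Hence $\mathbb P[\sum_aY_a>4k]\le(3e^{-2})^k\le e^{-k/50}$, which gives the upper bound.

(ii) The expectation equals $(1-\|q\|_2^2)/N$. For the lower bound, let $\Sigma=\sum_a(X_a-\nu_a)^2$, which equals $N^2\|\hat q-q\|_2^2$ for multinomial counts. Call $a$ *rare* if $\nu_a\le1/2$. A rare coordinate contributes at least $X_a/4$ to $\Sigma$. There are three cases.

- If $N\le k/2$, every coordinate is rare, so $\Sigma\ge N/4$.
- Suppose $N>k/2$ and the rare coordinates carry at least half of $q$. At least $N/4$ draws are then rare, except with probability $e^{-N/8}\le e^{-k/16}$. Thus $\Sigma\ge N/16$.
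- In the remaining case, pass to Poisson counts and let $Z$ be the $q$-mass of the displaced coordinates that are not rare. Since $(X_a-\nu_a)^2\ge\nu_a(\sqrt{X_a}-\sqrt{\nu_a})^2$, we have $\Sigma\ge NZ/200$. Also $\mathbb EZ\ge1/10$ and $\sum_aq_a^2\le1/k$. Hoeffding's inequality gives $Z\ge1/20$, except with probability $e^{-k/200}$. □

**Proof of Theorem 2.1.** Choose $T$ with $k^T\le4n<k^{T+1}$, so that $1\le T\le H-1$. We construct two MDPs, $\mathcal M^+$ and $\mathcal M^-$.

*Common structure.* An episode starts at $z_0$ or $u$ with equal probability. For $1\le t\le T$ there is a state $z_t$ in layer $t+1$. Behavior is uniform at these states and deterministic elsewhere.

- Action 1 leads from $z_t$ to $z_{t+1}$ for $t<T$, and pays a prize at $z_T$.
- Action 2 pays $1/2$ at $z_0$ and $1$ at $u$.
- Every transition not otherwise specified leads to a reward-free sink chain. All other rewards are zero.

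*The MDP $\mathcal M^+$.* The prize is $1$. Each action other than 2 at $u$ leads, through a single waiting chain, to a uniformly random one of $z_1,\dots,z_T$. Thus $d^\mu(z_t,1)\ge1/(4kT)$. An optimal policy takes action 2 at $u$ and action 1 at every $z_t$. Each sink state has behavioral probability at least $1/4$, so $C^\star\le2kH$.

*The MDP $\mathcal M^-$.* The prize is Bernoulli with mean $1/4$. Each action other than 2 at $u$ leads to $z_1$ with some probability, and to the sink otherwise. Varying this probability moves $d^\mu(z_1)$ through $[1/(2k),1/2]$. Choose it so that $d^\mu(z_1)=k^T/(8n)$, which gives $d^\mu(z_T,1)=1/(8n)$. Action 2 is optimal at both initial states, so $C^\star\le\max\{k,4\}$.

*Two events.* Let $\Pi=\prod_{t=1}^T\hat\mu_{z_t}(1)$, with a factor zero for unvisited states.

In $\mathcal M^+$, consider the event that $(z_0,2)$ and all $(z_t,1)$ are observed and $\Pi\le4k^{-T}$. Some pair is missed with probability at most $(H+1)e^{-10H}$. Conditioning layer by layer gives $\mathbb E\Pi\le k^{-T}$. By Markov's inequality the event has probability at least $1/2$.

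In $\mathcal M^-$, exactly one episode takes $(z_T,1)$ and wins the prize with probability
$$\tfrac1{32}\big(1-\tfrac1{8n}\big)^{n-1}\ge\tfrac7{256}.$$
Require also that $(z_0,1)$ and $(z_0,2)$ are observed and that $N(z_1)\le2m(z_1)=k^T/4$. These requirements fail with probability at most $3e^{-n/(6k)}<10^{-3}$. The resulting event has probability at least $1/40$. On it all $(z_t,1)$ are observed, and the product telescopes to $\Pi=1/N(z_1)\ge4k^{-T}$.

*The decision at $z_0$.* We claim there is a number $p$ such that $\hat\pi_{z_0}(1)\le p$ on the first event and $\hat\pi_{z_0}(1)\ge p$ on the second.

For a true-policy rule, unrewarded actions leading to the sink have estimated value zero, whether observed or not. Backward induction shows that $\hat Q_{z_T},\dots,\hat Q_{z_0}$ are the same on both events, and hence so is $\hat\pi_{z_0}$.

For the Gibbs learner at constant temperature, (2) gives
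$$e^{\hat Q(z_0,1)/\beta}=1+\Pi\,(e^{1/\beta}-1).$$
The other entries of $\hat Q_{z_0}$ agree on both events. So $\hat\pi_{z_0}(1)$ is the same increasing function of $\Pi$ on both, and we let $p$ be its value at $4k^{-T}$.

The loss is at least $(1-p)/4$ on the first event and at least $p/8$ on the second. One of these is at least $1/12$. □

### B.2 Proofs of Section 3

**Counts and Gates.** The *count event* is the event that
$$\Big|\frac{N(y)}{m(y)}-1\Big|\le\sqrt{\frac{3L}{m(y)}}\le\frac12\tag{3}$$
for every state or pair $y$ with $m(y)\ge12L$, and that $N(s)\le100L$ for all other states.

At most $nH$ states and pairs are of the first kind. For a state of the second kind, Lemma A.1 with $j=\lceil100L\rceil$ bounds the failure probability by $m(s)e^{-L}$. Since $\sum_sm(s)=nH$, the count event fails with probability at most $3nHe^{-L}$.

Given $N(s)$, the actions at $s$ are independent draws from $\mu_s$. Also $\sum_s\mathbb P[N(s)\ge1]\le nH$. Under the hypothesis of either theorem, the relevant part of Proposition 2.1 therefore holds at all visited states of $\mathcal S_+$, except with probability $6n^{3/2}He^{-L}$. We call this the *gate event*.

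**Reversing Time.** Let $\mathcal G_t$ be generated by all logged states, actions and rewards from layer $t$ onward. Given $\mathcal G_t$, the earlier parts of the episodes are independent. By the Markov property, the $i$-th has the law of a behavioral prefix conditioned on $s_t=s_t^i$.

Call a random function $W$ on states *backward adapted* if $W(\bot)=0$ and its restriction to $\mathcal S_t$ is $\mathcal G_t$-measurable for each $t$. The function $\hat V$ of either learner is backward adapted. Also, $\hat V(s)$ never exceeds the largest total reward of a possible path from $s$. Below, variables without an episode index refer to a fresh behavioral episode, and expectations over it hold the data fixed.

The first lemma represents empirical values as true values of $\mu$ with extra rewards. The population version of this representation underlies the regret parametrization of Murphy (2003).

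**Lemma B.1.** *Let $W$ be backward adapted with $|W|\le1$. Define*
$$Y(x)=\sum_{i:\,x_h^i=x}\big(r_h^i+W(s_{h+1}^i)\big),\qquad \Gamma(s)=N(s)W(s)-\sum_aY(s,a),$$
*where $h$ is the layer of $x$. Let $\tilde V(\bot)=0$ and*
$$\tilde V(s)=\langle\mu_s,\tilde Q_s\rangle+\frac{\Gamma(s)}{m(s)},\qquad \tilde Q(x)=\mathbb E\big[r_h+\tilde V(s_{h+1})\,\big|\,x_h=x\big].$$
*Fix a pair $x$ with $m(x)\ge12L$. Outside an event of probability $4e^{-L}$, the count event implies*
$$\big|\tilde Q(x)-Y(x)/N(x)\big|\le11\sqrt{L/m(x)} .$$

*Proof.* For $s\in\mathcal S_t$ with $t>h$, put $f(s)=\mathbb P[x_h=x\,|\,s_t=s]$. Let $F_t^i=\mathbb P[x_h^i=x\,|\,\mathcal G_t]$. This equals $f(s_t^i)$ for $t>h$ and $\mathbb 1\{x_h^i=x\}$ for $t=h$. Unrolling the definition of $\tilde Q$ gives
$$m(x)\tilde Q(x)=n\,\mathbb E\sum_{t=h}^HF_tr_t+\sum_{t=h+1}^H\sum_{s\in\mathcal S_t}f(s)\Gamma(s).$$
The inner sum over $\mathcal S_t$ equals $\sum_iF_t^i\big(W(s_t^i)-r_t^i-W(s_{t+1}^i)\big)$. Summation by parts yields $Y(x)-m(x)\tilde Q(x)=A+M$, where
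$$A=\sum_i\sum_{t=h}^HF_t^ir_t^i-n\,\mathbb E\sum_{t=h}^HF_tr_t,\qquad M=\sum_i\sum_{t=h}^H(F_t^i-F_{t+1}^i)\,W(s_{t+1}^i).$$
The term $A$ is a centered sum of independent $[0,1]$ variables with total mean at most $m(x)$. By Lemma A.1, $|A|\le2\sqrt{Lm(x)}$ except with probability $2e^{-L}$.

To bound $M$, fix $|\vartheta|\le1/8$. Put $D=F_t^i-F_{t+1}^i$ and
$$z_t^i=\vartheta D\,W(s_{t+1}^i)-4\vartheta^2\big((F_t^i)^2-(F_{t+1}^i)^2\big).$$
Given $\mathcal G_{t+1}$, the variables $z_t^i$ are independent over $i$, and $D$ has mean zero. Hence $z_t^i$ has conditional mean $-4\vartheta^2\,\mathbb E[D^2|\mathcal G_{t+1}]$. Moreover,
$$|z_t^i|\le(|\vartheta|+8\vartheta^2)|D|\le2|\vartheta||D|\le1 .$$
Using $e^z\le1+z+z^2$, we obtain $\mathbb E[e^{z_t^i}|\mathcal G_{t+1}]\le1$. Multiply over $i$ and $t$. The squares telescope and $\sum_i(F_h^i)^2=N(x)$, so
$$\mathbb E\exp\big(\vartheta M-4\vartheta^2N(x)\big)\le1 .$$
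Apply Markov's inequality with $\vartheta=\pm\frac14\sqrt{L/m(x)}$. Outside an event of probability $2e^{-L}$, the bound $N(x)\le\frac32m(x)$ implies $|M|\le5.5\sqrt{Lm(x)}$.

Finally, $|Y(x)/N(x)|\le2$. By (3), replacing $Y(x)/m(x)$ by $Y(x)/N(x)$ costs at most $2\sqrt{3L/m(x)}$. The claim follows since $2+5.5+2\sqrt3<11$. □

**Proof of Theorem 3.1.** Put $\theta=24000L/\beta$. We may assume $\theta H\le1$, since the claim is trivial otherwise. Let $\underline m_s=m(s)\underline\mu_s$. Call $s\in\mathcal S_+$ *heavy* if $\underline m_s\ge12L$ and *light* otherwise. Write $\eta_s=\sqrt{L/\underline m_s}$.

*Step 1: temperatures.* Work on the count and gate events. Since $\underline\mu_s\le1/(50L)$, we have $N(s)\underline\mu_s\le2\max\{\underline m_s,1\}$. Proposition 2.1(i) gives $\tau_s\ge1/\theta$ at visited light states, and
$$\frac{\beta}{2000\,\underline m_s}\le\tau_s\le\frac{8\beta}{\underline m_s}\tag{4}$$
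at heavy states. At a heavy state, Pinsker's inequality therefore implies, for every distribution $p$,
$$24\eta_s\mathrm{TV}(p,\mu_s)\le\tau_s\mathrm{KL}(p\|\mu_s)+72\eta_s^2/\tau_s\le\tau_s\mathrm{KL}(p\|\mu_s)+6\theta.\tag{5}$$

*Step 2: gains.* All $\hat V$ and $\hat Q$ lie in $[0,1]$. At visited states let
$$g(s)=\hat V(s)-\langle\hat\mu_s,\hat Q_s\rangle=G_{\hat\mu_s}(\hat Q_s)\ge0,$$
and let $g=0$ elsewhere. Then $g=0$ outside $\mathcal S_+$, and $g\le\theta$ at light states by Lemma A.3.

At a heavy state write $G_s=G_{\mu_s}(\hat Q_s)$. The last formula of Lemma A.3 is monotone and homogeneous in the weights $q_a$. Hence (3) gives
$$(1-2\eta_s)G_s\le\frac{N(s)}{m(s)}\,g(s)\le(1+2\eta_s)G_s.\tag{6}$$

*Step 3: two surrogates.* Apply Lemma B.1 to $W=\hat V$, for which $\Gamma=Ng$. Call the resulting values $\tilde V,\tilde Q$; they are nonnegative. Apply it also to the function equal to $\hat V-\theta(H+1-h)$ on layer $h$, for which $\Gamma=N(g-\theta)$. Call these values $\tilde V',\tilde Q'$.

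A union bound over pairs, together with the count and gate events, has total failure probability at most $17n^2He^{-L}\le\delta$. Constant shifts cancel against $p-\mu_s$. So, at every heavy state and for every $p$,
$$|\langle p-\mu_s,\tilde Q_s-\hat Q_s\rangle|\le22\eta_s\mathrm{TV}(p,\mu_s),\tag{7}$$
and the same holds for $\tilde Q'$. Let $\tilde J$ and $\tilde J'$ be the averages of $\tilde V$ and $\tilde V'$ under $P_0$. Then
$$\tilde J-\tilde J'=\theta\sum_sd^\mu(s)\frac{N(s)}{m(s)}=\theta H.$$

*Step 4: the learned policy.* Let $\pi^\circ$ equal $\hat\pi$ at heavy states and $\mu$ elsewhere. At a light state $\hat\pi_s\ge e^{-\theta}\mu_s$, so $\mathrm{TV}(\hat\pi_s,\mu_s)\le\theta$. Coupling the two policies gives $J(\hat\pi)\ge J(\pi^\circ)-\theta H$. Telescoping $\tilde V'$ along an episode of $\pi^\circ$ gives
$$J(\pi^\circ)-\tilde J'=\sum_sd^{\pi^\circ}(s)\Big[\langle\pi_s^\circ-\mu_s,\tilde Q_s'\rangle-\frac{N(s)}{m(s)}\big(g(s)-\theta\big)\Big].$$
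The bracket is nonnegative at states that are not heavy. At a heavy state, Lemma A.3 gives
$$G_s+\tau_s\mathrm{KL}(\hat\pi_s\|\mu_s)=\langle\hat\pi_s-\mu_s,\hat Q_s\rangle\le\mathrm{TV}(\hat\pi_s,\mu_s).$$
By (6), (7) and then (5), the bracket is at least
$$\tau_s\mathrm{KL}(\hat\pi_s\|\mu_s)-24\eta_s\mathrm{TV}(\hat\pi_s,\mu_s)\ge-6\theta.$$
Altogether,
$$J(\hat\pi)\ge\tilde J-8\theta H.\tag{8}$$

*Step 5: the comparator.* Fix any $\pi$, and write $D_s=\mathrm{KL}(\pi_s\|\mu_s)$ and $v_s=\mathrm{TV}(\pi_s,\mu_s)$. Let $\Xi(s)$ be the expected sum, under $\pi$ from $s$, of the costs
$$e(s)=6\theta+16\beta D_s/\underline m_s .$$
We show $\tilde V\ge V^\pi-\Xi$ by backward induction. The induction hypothesis gives $\tilde Q_s\ge Q_s^\pi-(P\Xi)_s$, where $P\Xi$ is the expectation of $\Xi$ at the next state.

At a heavy state, $G_s\ge y:=\langle\pi_s-\mu_s,\hat Q_s\rangle-\tau_sD_s$, and $y\le v_s$. Thus $(1-2\eta_s)G_s\ge y-2\eta_sv_s$. Using (6) and (7), and then (5) and (4),
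$$\tilde V(s)\ge\langle\pi_s,\tilde Q_s\rangle-\tau_sD_s-24\eta_sv_s\ge\langle\pi_s,\tilde Q_s\rangle-e(s).$$

At any other state, $\tilde Q\ge0$, $\Xi\ge0$ and $Q^\pi\le1$ give
$$\tilde V(s)\ge\sum_a\min\{\mu_s(a),\pi_s(a)\}\,\tilde Q(s,a)\ge V^\pi(s)-v_s-\langle\pi_s,(P\Xi)_s\rangle.$$
Outside $\mathcal S_+$ we have $v_s=0$. At a light state, $v_s\le\theta+D_s/(8\theta)\le e(s)$, because $1/\theta\le\beta/\underline m_s$. This completes the induction.

Hence $\tilde J\ge J(\pi)-6\theta H-16\beta\mathsf K(\pi)/n$. Combining this with (8) proves the theorem. □

To avoid the factor $H$, we need an estimate that involves only the variance of a segment. Fix a nonrandom set $\mathcal B$ of states containing $\bot$, with $N(\bot)=m(\bot)=n$. For a pair $x$ in layer $h$, let $\mathbb E_x$ refer to a fresh behavioral episode started at $x$. Define
$$\sigma=\min\{t>h:s_t\in\mathcal B\},\qquad R=r_h+\dots+r_{\sigma-1},\qquad Z=R+\hat V(s_\sigma).$$

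**Lemma B.2.** *Let $\hat V$ be backward adapted and let $\hat Q$ be given by (1). Fix a pair $x$, a number $\theta>0$ and $\zeta\in\mathbb R$. Outside an event of probability $e^{-L}$, the following holds. If $\hat V(s)\le\langle\hat\mu_s,\hat Q_s\rangle$ at all visited $s\notin\mathcal B$, then*
$$\theta N(x)\big(\hat Q(x)-\zeta\big)\le L+m(x)\,\mathbb E_x\Big[\frac{N(s_\sigma)}{m(s_\sigma)}\big(e^{\theta(Z-\zeta)}-1\big)\Big].$$

*Proof.* For a state $s$ in layer $t>h$ and $v\in\mathbb R$, define the nonrandom function
$$\phi_s(v)=1+\mathbb E\Big[\mathbb 1\{x_h=x,\ \sigma\ge t\}\big(e^{\theta(r_h+\dots+r_{t-1}+v-\zeta)}-1\big)\,\Big|\,s_t=s\Big].$$
It is positive and has the form $\alpha+\alpha'e^{\theta v}$ with $\alpha,\alpha'\ge0$. So $\log\phi_s$ is convex and nondecreasing. Set
$$X_h^i=\exp\Big(\theta\,\mathbb 1\{x_h^i=x\}\big(r_h^i+\hat V(s_{h+1}^i)-\zeta\big)\Big).$$
For $t>h$, set $X_t^i=\phi_{s_t^i}\big(r_t^i+\hat V(s_{t+1}^i)\big)$ if $s_t^i\notin\mathcal B$, and $X_t^i=1$ otherwise.

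For $t>h$ we have $\{\sigma\ge t+1\}=\{\sigma\ge t,\ s_t\notin\mathcal B\}$. The Markov property then gives, for all $t\ge h$,
$$\mathbb E[X_t^i\,|\,\mathcal G_{t+1}]=\phi_{s_{t+1}^i}\big(\hat V(s_{t+1}^i)\big).$$
By conditional independence over $i$, the product
$$\Lambda=\prod_{t=h}^H\prod_i\frac{X_t^i}{\phi_{s_{t+1}^i}(\hat V(s_{t+1}^i))}$$
has mean one. Thus $\log\Lambda\le L$ except with probability $e^{-L}$.

Consider a visited $s\notin\mathcal B$ in a layer $t>h$. Under the stated condition, Jensen's inequality gives
$$\prod_{i:\,s_t^i=s}X_t^i\ge\phi_s(\hat V(s))^{N(s)}.$$
Cancel these factors in $\Lambda$ and use $\log\phi\le\phi-1$ on the remaining ones. This gives
$$\theta N(x)\big(\hat Q(x)-\zeta\big)\le L+\sum_zN(z)\big(\phi_z(\hat V(z))-1\big),$$
where $z$ ranges over the states of $\mathcal B$ after layer $h$. The claim follows from
$$m(z)\big(\phi_z(\hat V(z))-1\big)=m(x)\,\mathbb E_x\big[\mathbb 1\{s_\sigma=z\}(e^{\theta(Z-\zeta)}-1)\big].\qquad\square$$

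**Proof of Theorem 3.2.** Put $\lambda=\beta/16000$ and $\theta=8L/\lambda$. We may assume $\theta\le1/24$, so that $\lambda\ge192L$. Add a reward-free pair $x_0$ in layer $0$ with transition law $P_0$. It has $N(x_0)=m(x_0)=n$. Write $\hat J=\hat Q(x_0)$. All of $\hat V$, $\hat Q$ and $Z$ lie in $[-1,1]$.

*Step 1: penalties.* On the count event, $N(s)\mu_s(a)\le2\max\{m(s,a),1\}$ for $s\in\mathcal S_+$. Also $1/\mu_s(a)-1\ge1/(2\mu_s(a))$. On the gate event, Proposition 2.1(ii) therefore gives
$$b(s,a)\ge\frac{\lambda}{\max\{m(s,a),1\}}\tag{9}$$
at all visited $s\in\mathcal S_+$. Let
$$\mathcal B=\{s\in\mathcal S_+:m(s)\ge\lambda/2\}\cup\{\bot\}.$$
At visited states of $\mathcal S_+\setminus\mathcal B$, every penalty is at least $2$, so $\hat V=-1$. At visited states outside $\mathcal S_+$, $\hat V(s)=\langle\hat\mu_s,\hat Q_s\rangle$. Hence the condition of Lemma B.2 holds, and $\hat\pi=\mu$ outside $\mathcal B$.

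*Step 2: one segment.* Apply Lemma B.2 to $x_0$ and to all pairs with $m(x)\ge\lambda/2$, for every multiple $\zeta$ of $1/n$ in $[-1,1]$. Including the count and gate events, the total failure probability is at most $15n^2He^{-L}\le\delta$.

For such a pair, choose $\zeta\le\hat Q(x)<\zeta+1/n$, so that the left side in Lemma B.2 is nonnegative. For states and pairs let
$$w=\frac L{\theta m}=\frac\lambda{8m},\qquad\text{except that }w(\bot)=0.$$
Put $y=\theta(Z-\zeta)$ and $\epsilon=N(s_\sigma)/m(s_\sigma)-1$. By (3), $|\epsilon|\le1/2$ and $\epsilon^2\le3\theta w(s_\sigma)$. Therefore
$$(1+\epsilon)(e^y-1)\le y+\epsilon y+\tfrac32y^2\le y+3y^2+\epsilon^2/6.$$
Substituting into Lemma B.2 and dividing by $\theta m(x)$ gives
$$\mathbb E_x\big[Z-\zeta+3\theta(Z-\zeta)^2\big]\ge-w(x)-\tfrac12\mathbb E_xw(s_\sigma).\tag{10}$$

A convex change of scale absorbs the variance term. Let $\psi(v)=v+6\theta v^2$. On $[-1,1]$ it satisfies $1/2\le\psi'\le1+12\theta\le2$, so
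$$\psi(Z)-\psi(\zeta)\ge\psi'(\zeta)\big[Z-\zeta+3\theta(Z-\zeta)^2\big].$$
We also have
$$\psi(\hat Q(x))\le\psi(\zeta)+2/n\le\psi(\zeta)+w(x),\qquad \psi(Z)\le\psi(\hat V(s_\sigma))+(1+12\theta)R.$$
Combining these with (10),
$$\psi(\hat Q(x))\le3w(x)+\mathbb E_x\big[(1+12\theta)R+\psi(\hat V(s_\sigma))+w(s_\sigma)\big].\tag{11}$$

*Step 3: the estimate is nearly pessimistic.* We prove by backward induction over $z\in\mathcal B$ that
$$\psi(\hat V(z))+w(z)\le(1+12\theta)V^{\hat\pi}(z).\tag{12}$$
Both sides vanish at $\bot$. If $\hat V(z)=-1$, the left side is at most $-3/4+1/4<0$.

Otherwise the chosen pair $x$ has $b(x)<2$. By (9), $m(x)>\lambda/2$ and $b(x)\ge8w(x)$. Since $\psi'\ge1/2$ and $w(z)\le w(x)$,
$$\psi(\hat V(z))+w(z)\le\psi(\hat Q(x))-3w(x).$$
By (11) and the induction hypothesis, this is at most $(1+12\theta)\,\mathbb E_x[R+V^{\hat\pi}(s_\sigma)]$. The expectation equals $V^{\hat\pi}(z)$, because $\hat\pi$ follows $\mu$ outside $\mathcal B$. This proves (12).

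Applying (11) and (12) at $x_0$ gives $\hat J\le\psi(\hat J)\le J(\hat\pi)+12\theta+3\lambda/(8n)$. On the failure event $\hat J-J(\hat\pi)\le1$. Thus
$$\mathbb E[\hat J-J(\hat\pi)]\le12\theta+\beta/n+\delta.\tag{13}$$

*Step 4: the comparator.* Now reveal the data forward in time. Let $\hat d$ be the visitation probabilities of $\pi$ in the empirical model, discarding mass at unseen pairs. Let $\hat r$ be the empirical mean reward, equal to zero at unseen pairs. Write $x_s=(s,\pi(s))$. At visited states $\hat V(s)\ge\hat Q(x_s)-\min\{b(x_s),2\}$, so
$$\hat J\ge\sum_s\hat d(s)\big[\hat r(x_s)-\min\{b(x_s),2\}\big].$$
Given all data up to the actions of a layer, the empirical rewards and transitions at its observed pairs are unbiased. Induction over layers gives $\mathbb E\hat d(s)\le d^\pi(s)$. Telescoping $V^\pi$ gives
$$J(\pi)-\mathbb E\sum_s\hat d(s)\hat r(x_s)=\mathbb E\sum_s\hat d(s)\,\mathbb 1\{N(x_s)=0\}\,V^\pi(s).$$
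The measure $\hat d$ is supported on visited states. At a visited state outside $\mathcal S_+$, the only action is observed and has no penalty. Hence
$$J(\pi)-\mathbb E\hat J\le\sum_{s\in\mathcal S_+}\mathbb E\big[\hat d(s)\ell(s)\big],\qquad \ell(s)=\mathbb 1\{N(x_s)=0\}+\min\{b(x_s),2\}.$$

Condition on the data up to the states of the layer of $s$. This fixes $\hat d(s)$ and $N(s)$, while the actions at $s$ remain independent draws. By Proposition 2.1(ii) and $(1-q)^N\le1/(Nq)$, the conditional mean of $\ell(s)$ at a visited state is at most
$$\min\Big\{3,\ \frac{1+\beta}{N(s)\,\mu_s(\pi(s))}\Big\}.$$
On the count event this is at most $4\beta/m(x_s)$. For $m(s)\ge12L$ this follows from (3), and otherwise from $m(x_s)<12L\le\beta$. Since $\sum_s\hat d(s)\le H$,
$$J(\pi)-\mathbb E\hat J\le4\beta\,\mathsf C(\pi)/n+3H\delta.$$
Adding (13) and using $\delta=1/(nH)$ proves the theorem. □

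### B.3 Proofs of Section 4

**Proof of Proposition 4.1.** We use the standard bandit argument of Auer et al. (2002). The first $H-1$ layers form a chain in which action 1 advances and all other actions enter a reward-free sink chain. The chain leads to a uniformly random one of $M$ final states. Behavior is deterministic in the sink and uniform elsewhere. At a final state $s$, rewards are Bernoulli with mean $1/2$, except for one action $a_s$ with mean $1/2+\Delta$, where
$$\Delta=\min\big\{1/4,\sqrt{MC/(32n)}\big\}.$$
Each final pair has behavioral probability $1/(MC)$. Thus $C^\star=C$ and $\mathsf C(\pi^\star)=MC+\sum_{t=1}^{H-1}k^t\le2MC$.

Draw the actions $a_s$ independently and uniformly. Fix $s$ and condition on the other choices. Let $\mathbb P_0$ be the law of the data when $s$ has no special action, and let $\mathbb P_a$ be the law when $a_s=a$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{4n\Delta^2}{MC}\le\frac18 .$$
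Pinsker's inequality gives $\frac1k\sum_a\mathbb E_a\hat\pi_s(a)\le\frac1k+\frac14\le\frac34$. The loss is at least $\frac\Delta M\sum_s(1-\hat\pi_s(a_s))$, so its average is at least $\Delta/4$. This exceeds the stated bound. □

**Proof of Proposition 4.2.** At the initial state $s_0$, action 1 leads uniformly to one of $M=\lfloor n/k^2\rfloor$ states. At each of these, every action has a Bernoulli reward with mean $1/2$. The other actions at $s_0$ pay $1/2+e^{-k}/8$ and enter a reward-free sink. Behavior is uniform outside the sink.

At each visited second-layer state, $\hat V(s)$ is at least the mean observed reward. Suppose every action was tried exactly once at $s$. Then the gate vanishes and $\hat V(s)$ is the largest observed reward. Let $I_s$ be the difference between the largest and the mean reward in this case, and zero otherwise. Then
$$\hat Q(s_0,1)\ge\bar r+\frac k{N(s_0,1)}\sum_sI_s,$$
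where the overall mean reward $\bar r$ at these states tends to $1/2$ in probability.

The action counts at a given state converge to independent Poisson variables with mean one. Hence $\mathbb EI_s\to e^{-k}(1/2-2^{-k})\ge e^{-k}/4$. Changing one episode changes $\sum_sI_s$ by at most $2$, so McDiarmid's inequality shows that $M^{-1}\sum_sI_s$ concentrates. Also $kM/N(s_0,1)\to1$ in probability. Therefore
$$\hat Q(s_0,1)\ge1/2+e^{-k}/4-o_{\mathbb P}(1).$$
The temperature at $s_0$ is $O_{\mathbb P}(\beta/n)$, which tends to zero. So $\hat\pi_{s_0}(1)\to1$ and $J(\hat\pi)\to1/2$ in probability, whereas $J(\mu)=1/2+(1-1/k)e^{-k}/8$. □
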